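# How Little Reshuffling Is Enough? A Sharp Threshold for Exact Recovery in Reshuffled Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Reshuffled tensor decomposition separates $N$ low-rank matrices from a sum in which the entries of each have been relocated by a known permutation. Its exact-recovery guarantee rests on an incoherence condition, which forces the permutations to disagree on most entries. We determine how far this requirement can be weakened. For $n\times n$ components of rank $r=o(n)$ with random singular vectors, and fixed $N$, the critical number of swaps of entries is
$$d_*=2(N-1)\sqrt{Nnr^3}.$$
If $r\to\infty$, an explicit pattern of $(1+\varepsilon)d_*$ swaps of adjacent entries gives exact recovery with probability tending to one. Every pattern of $(1-\varepsilon)d_*$ swaps fails with probability tending to one, and this lower bound extends from permutations to arbitrary linear maps. For bounded $r$ the threshold has order $\sqrt n$. The barrier belongs to the convex program: with only $N^3r^2$ swaps, a closed-form formula recovers the components.

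## 1 Introduction

Latent convex tensor decomposition writes a tensor as a sum of components, each of low rank in its own unfolding (Tomioka, Hayashi, and Kashima 2010). Li et al. (2020) replaced the unfoldings by arbitrary relocations of entries, called reshufflings. They proved that the resulting convex program, Reshuffled-TD, returns the true components when an incoherence measure is below $1/(3N-2)$.

This theory suggests that the reshufflings must be very different from each other. For random components, the incoherence condition indeed requires order $n^2$ entries to be relocated (Remark 1). Some disagreement is certainly needed, since identical reshufflings reveal only the sum of the components. A wide range lies between these extremes: *how much reshuffling does exact recovery really require?*

We answer this question with a lower bound and a construction that match, including the leading constant when the rank grows. For two components the threshold is $\sqrt{8nr^3}$ swaps. In particular, two rank-one components can be separated after moving slightly more than order $\sqrt n$ of their $n^2$ entries. The construction has incoherence measure at least $1$, the value attained by identical reshufflings.

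### 1.1 Related Works

The closest result is that of Li et al. (2020), which adapts the rank-sparsity analysis of Chandrasekaran et al. (2011). Other guarantees for separating low-rank matrices also use operators that are far apart. McCoy and Tropp (2013) located the phase transition of convex demixing under independent Haar rotations. Strohmer and Wei (2017) used a joint restricted isometry property, and Jung, Krahmer, and Stöger (2018) used independent random encodings. These works bound the rank or the number of measurements for fully randomized operators. They do not cover operators that agree on almost the whole space, and we know of no earlier threshold for the amount of disagreement.

Another line of work studies how permutations affect rank. Tsakiris (2022) showed that, apart from the obvious symmetries, every permutation of entries increases the rank of a generic low-rank matrix. Tang et al. (2023) recovered an unknown row correspondence by nuclear norm minimization. Both concern one matrix and an unknown permutation.

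Our proofs borrow three ideas. Dual certificates with a linear correction come from Chandrasekaran et al. (2011) and Candès et al. (2011). The quadratic term in our certificate is suggested by norm-preserving matrix completion (Parrott 1978). The moment argument in Lemma 2 adapts one of Haagerup and Thorbjørnsen (1999) and Pisier (2014).

## 2 Reshuffled Tensor Decomposition

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tuple of matrices, and $\|\cdot\|_*$ for the nuclear norm. The adjoint of a linear map $R$ is $R^\star$, and its Hilbert–Schmidt norm is $\|R\|_{HS}$. Throughout, $N\ge2$ is fixed, $n\to\infty$, and $1\le r=o(n)$. "With high probability" (w.h.p.) means with probability tending to one.

### 2.1 Formulation

A reshuffling maps $n\times n$ matrices to tensors with $n^2$ entries through a bijection of positions. Given $\mathcal X=\sum_iR_i(A_i^*)$, Reshuffled-TD solves
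$$\min_{A_1,\dots,A_N}\ \sum_{i=1}^N\|A_i\|_*\qquad\text{s.t.}\qquad \sum_{i=1}^NR_i(A_i)=\mathcal X.\tag{1}$$
We use the random model
$$A_i^*=U_i\Lambda_iV_i^\top.\tag{2}$$
Here all $U_i,V_i$ are independent and uniformly distributed $n\times r$ matrices with orthonormal columns, and the $\Lambda_i$ are arbitrary positive diagonal matrices. The maps $R_i$ are fixed in advance. The synthetic experiments of Li et al. likewise use random orthonormal factors, with $\Lambda_i=I$.

Let $\mathbb T_i=\{U_iF^\top+F'V_i^\top:F,F'\in\mathbb R^{n\times r}\}$ be the tangent space at $A_i^*$. The incoherence measure of Li et al. is
$$\mu_i=\max_{j\ne i}\ \max\{\|R_j^\star R_i(H)\|:H\in\mathbb T_i,\ \|H\|\le1\}.$$

**Remark 1.** Suppose $R_j^\star R_i$ fixes a fraction $\varphi$ of all positions, and a fraction $\varphi_q$ of those in column $q$. Let $v$ be a column of $V_i$. Testing with $H=e_pv^\top$ and averaging over $p$ gives $\mu_i^2\ge\sum_q\varphi_qv_q^2$. This sum has mean $\varphi$ and variance $O(1/n)$. Hence the condition $\mu_i<1/(3N-2)\le1/4$ requires at least $(15/16-o(1))n^2$ positions to be moved.

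### 2.2 Reshuffling by Swaps

We say that $R_1,\dots,R_N$ *use $d$ swaps* if $R_i=\Phi\circ\pi_i$, where $\Phi$ is a common reshuffling, $\pi_i$ is a product of $k_i$ transpositions of entries, and $\sum_ik_i=d$. Our examples have the following form.

**Definition 1 (Block design).** Let $b,L$ be positive integers with $NLb\le n/2$. Split $\{1,\dots,NLb\}$ into $NL$ intervals $I_\beta$ of length $b$, and assign $L$ intervals to each component. Let $\Omega_i$ be the union of the squares $I_\beta\times I_\beta$ assigned to component $i$. For every $(p,q)\in\Omega_i$, the permutation $\pi_i$ swaps the entries $(p,2q-1)$ and $(p,2q)$.

This design uses $NLb^2$ disjoint swaps of adjacent entries.

## 3 Exact Recovery with Few Swaps

**Problem 1.** What is the least number of swaps for which $(A_1^*,\dots,A_N^*)$ can be the unique solution of (1) w.h.p.?

For the lower bound we use a measure that applies to all linear maps.

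**Definition 2 (Disagreement).** For linear maps $R_1,\dots,R_N$ from $\mathbb R^{n\times n}$ to a common Euclidean space, let
$$d(R)=\operatorname{codim}\{\mathcal Y:R_1^\star(\mathcal Y)=\dots=R_N^\star(\mathcal Y)\}.$$

For $N=2$ this is the rank of $R_1-R_2$. A product of $k$ transpositions differs from the identity by a map of rank at most $k$. Reshufflings that use $d$ swaps therefore have $d(R)\le d$.

Fix $\varepsilon>0$, and recall that $d_*=2(N-1)\sqrt{Nnr^3}$.

**Theorem 1 (Lower bound).** *Let $R_1,\dots,R_N$ be arbitrary linear maps. Suppose that either*

*(a) $d(R)/d_*\to0$, or*

*(b) $r\to\infty$ and $d(R)\le(1-\varepsilon)d_*$.*

*Then w.h.p. the true components are not a minimizer of (1).*

**Theorem 2 (Matching construction).** *Let $d=d(n)$ satisfy either*

*(a) $d/d_*\to\infty$, or*

*(b) $r\to\infty$ and $d\ge(1+\varepsilon)d_*$.*

*Then the block design with the parameters (9) uses at most $d$ swaps, and w.h.p. the true components are the unique minimizer of (1).*

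Thus, for growing rank, adjacent swaps are asymptotically as effective as any linear maps with the same disagreement. The construction also shows that incoherence is not needed.

**Corollary 1.** *The design in Theorem 2 achieves exact recovery w.h.p. although $\mu_i\ge1$ for every $i$, and although $\|R_j^\star R_i(A_i^*)-A_i^*\|/\|A_i^*\|\to0$ in probability for all $i,j$.*

The failure in Theorem 1 need not come from a loss of information.

**Proposition 1.** *If $n\ge2N^2r$, the block design with $L=1$ and $b=Nr$ uses $N^3r^2=o(d_*)$ swaps. Almost surely, the components are then given by an explicit rational function of $\mathcal X$.*

The scale $\sqrt n$ has a simple informal explanation when $N=2$ and $r=1$. Optimality in (1) requires a dual variable whose two reshuffled versions satisfy
$$u_1^\top(Y_1-Y_2)v_2=\langle v_1,v_2\rangle-\langle u_1,u_2\rangle .$$
The right side has order $n^{-1/2}$, and a typical swap contributes at most order $n^{-1}$ to the left side. For larger rank, the constraints $\|Y_i\|\le1$ restrict each contribution further. This produces the factor $r^{3/2}$ and the constant. Complete proofs are in the supplementary material below.

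## 4 Conclusion

For random components, Reshuffled-TD needs about $2(N-1)\sqrt{Nnr^3}$ swaps, compared with the order $n^2$ required by the incoherence condition. No choice of linear maps improves on this threshold.

Our results concern noiseless data, square components and fixed $N$. For bounded rank they give the order of the threshold, but not the limiting success probability at that order. That probability, the case of growing $N$, and the trade-off between swaps and noise sensitivity remain to be determined.

---

# Supplementary Material

## A Preliminaries

Constants $C,c>0$ depend only on $N$. The symbols $O_P$ and $o_P$ denote orders in probability. Put
$$m=Nr,\qquad s=\sqrt{m/n},\qquad U=[U_1,\dots,U_N],\qquad V=[V_1,\dots,V_N],\qquad G=V^\top V-U^\top U.$$
Then $s\to0$ and $d_*=2N(N-1)r^2/s$. Let $J_i$ be the $m\times r$ matrix selecting block $i$, so that $U_i=UJ_i$. We write $x_i=J_i^\top x$ for $x\in\mathbb R^m$, and $M_{ij}=J_i^\top MJ_j$ for $M\in\mathbb R^{m\times m}$. Note that $G_{ii}=0$.

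We use three standard facts.

**(F1)** The singular values of a standard Gaussian $a\times a'$ matrix, $a\ge a'$, lie within $\sqrt{a'}+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek 2001).

**(F2)** Let $f$ be an $\ell$-Lipschitz function, in Frobenius norm, of one or two independent Haar matrices in $SO(a)$, $a\ge3$. Then $\mathbb P(f\ge\mathbb Ef+u)\le e^{-cau^2/\ell^2}$ (Meckes 2019, Theorem 5.17).

**(F3)** By convex optimality and the form of the nuclear norm subdifferential (Watson 1992), the true components minimize (1) if and only if, for some $\mathcal Y$, the matrices $Y_i=R_i^\star(\mathcal Y)$ satisfy
$$Y_iV_i=U_i,\qquad Y_i^\top U_i=V_i,\qquad\|Y_i\|\le1.\tag{3}$$

Take polar decompositions $U=\hat US_U$ and $V=\hat VS_V$. By left orthogonal invariance, $\hat U,\hat V,S_U,S_V$ are independent, and $\hat U,\hat V$ are uniform $n\times m$ frames. In particular, $G=S_V^2-S_U^2$ is independent of $(\hat U,\hat V)$.

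We may write
$$\hat U=\Gamma\Theta/\sqrt n,\qquad\hat V=\Gamma'\Theta'/\sqrt n.$$
Here $\Gamma,\Gamma'$ are standard Gaussian matrices, independent of each other and of $S_U,S_V$, while $\Theta=(\Gamma^\top\Gamma/n)^{-1/2}$ and $\Theta'$ is defined likewise. Each off-diagonal block of $U^\top U$ is distributed as an $r\times r$ corner of a uniform frame. Hence (F1) gives
$$\|\Theta-I\|,\ \|\Theta'-I\|,\ \|S_U-I\|,\ \|S_V-I\|,\ \|G\|=O_P(s).\tag{4}$$

**Lemma 1.** *For fixed $x\in\mathbb R^m$ with $x_i=0$, and fixed $z\in\mathbb R^r$,*
$$\mathbb E\Big|\,\|J_i^\top Gx-z\|^2-\tfrac{2r}n\|x\|^2-\|z\|^2\Big|\le Cr^{-1/2}\big(\tfrac rn\|x\|^2+\|z\|^2\big).$$
*Consequently,*
$$\|J_i^\top G\|_F^2=\frac{2(N-1)r^2}{n}\big(1+O_P(r^{-1/2})\big).\tag{5}$$

*Proof.* Condition on $U_i,V_i$. Then $J_i^\top Gx=\sum_{j\ne i}(V_i^\top V_jx_j-U_i^\top U_jx_j)$ is a sum of $2(N-1)$ independent vectors. Each has the law of $\|x_j\|g$, where $g$ consists of $r$ coordinates of a uniform unit vector in $\mathbb R^n$.

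We have $\mathbb Eg=0$, $\mathbb Egg^\top=I/n$ and $\operatorname{Var}\|g\|^2\le2r/n^2$. The inner product of two independent copies has variance $r/n^2$, and $\langle g,z\rangle$ has variance $\|z\|^2/n$. Expanding the square therefore bounds the expectation by $C\sqrt r\|x\|^2/n+C\|x\|\|z\|/\sqrt n$, which implies the first claim. For (5), take $z=0$ and sum over the coordinate vectors outside block $i$. ∎

## B Proof of Theorem 1

Write $d=d(R)$. As $\mathcal Y$ varies, the tuples $(D_i)_i$ with $D_i=Y_i-\frac1N\sum_jY_j$ form a deterministic space $\mathbb D$ of dimension $d$.

For tuples $Z=(Z_i)_i$ of $n\times m$ matrices with $\sum_iZ_i=0$, define $\mathsf B(Z)_{ij}=(Z_i-Z_j)J_j$. Expanding the squares gives
$$\|\mathsf B(Z)\|_F^2=\|Z\|_F^2+N\sum_j\|Z_jJ_j\|_F^2.\tag{6}$$
So the singular values of $\mathsf B$ lie in $[1,\sqrt{N+1}]$. Let $\mathsf P$ be the orthogonal projection onto
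$$\mathbb L=\{\mathsf B((D_iV)_i):D\in\mathbb D\}.$$
This space depends only on $V$ and has dimension at most $d$.

**Step 1: a necessary inequality.** Suppose that (3) holds, and put $B_{ij}=(Y_i-Y_j)V_j$. Then $B\in\mathbb L$ and $Y_iV_j=U_j+B_{ij}$. The relations $U_i^\top Y_i=V_i^\top$ and $\|Y_iV_j\|_F^2\le r$ give
$$U_i^\top B_{ij}=G_{ij},\qquad\|B_{ij}\|_F^2+2\langle B_{ij},U_j\rangle\le0.$$
Set $t=2s/N$. Define maps $\Sigma$ and $\mathsf T$ into $\mathbb R^{n\times m}$ by their $i$th blocks:
$$\Sigma(B)_i=\sum_lB_{li},\qquad\mathsf T(B)_i=\sum_jB_{ij}G_{ji}-t\,\Sigma(B)_i.$$
Then $\|\Sigma\|\le\sqrt N$ and $\|\mathsf T\|=O_P(s)$. The two relations above imply
$$\|G\|_F^2=\sum_{i,j}\langle U_i,B_{ij}G_{ji}\rangle\le\langle U,\mathsf T(B)\rangle-\frac t2\|B\|_F^2\le\frac1{2t}\|\mathsf P\mathsf T^\star(U)\|_F^2.\tag{7}$$
The two ends of (7) do not involve $\mathcal Y$. We show that w.h.p. the left end exceeds the right end.

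**Step 2: averaging over $\hat U$.** Condition on $\hat V,S_U,S_V$, which fixes $\mathsf P$ and $\mathsf T$. The entries of $\hat U$ are centered and uncorrelated, with variance $1/n$. Also, $\hat U$ is distributed as $m$ columns of a Haar matrix in $SO(n)$. By (F2),
$$\|\mathsf P\mathsf T^\star(U)\|_F\le\frac{\|S_U\|}{\sqrt n}\big(\|\mathsf{TP}\|_{HS}+O_P(s)\big).\tag{8}$$

In case (a), use $\|\mathsf{TP}\|_{HS}\le\sqrt d\,\|\mathsf T\|$. The right end of (7) is then $O_P((d+1)s/n)=o_P(r^2/n)$. On the other hand, $n\|G\|_F^2/r^2$ is bounded away from zero in probability. Along subsequences with $r\to\infty$ this follows from (5). For bounded $r$ it holds because an entry of $\sqrt n\,G_{12}$ converges in law to $\mathcal N(0,2)$. This proves (a).

From now on assume (b).

**Step 3: averaging over $G$.** Let $\mathbb K=\{(D_i\hat V)_i:D\in\mathbb D\}$, let $d'=\dim\mathbb K\le d$, and let $\mathsf P_0$ project onto $\mathsf B(\mathbb K)$. The space $\mathbb L=\mathsf B(\mathbb KS_V)$ also has dimension $d'$. By (6), every unit vector of $\mathsf B(\mathbb K)$ is within $\sqrt{N+1}\,\|S_V-I\|$ of $\mathbb L$. Hence $\|\mathsf P-\mathsf P_0\|=o_P(1)$. Since this difference has rank at most $2d$,
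$$\|\mathsf T(\mathsf P-\mathsf P_0)\|_{HS}=o_P(s\sqrt{d_*}).$$

The projection $\mathsf P_0$ is independent of $G$. Condition on $\hat V$ and fix an orthonormal basis of $\mathsf B(\mathbb K)$. For a basis element $B$, each row of $\mathsf T(B)_i$ has the form $(J_i^\top Gx-z)^\top$. Here $x^\top$ is the corresponding row of $[B_{i1},\dots,B_{iN}]$, so $x_i=0$, and $z^\top$ is the corresponding row of $t\Sigma(B)_i$. Summing Lemma 1 over rows, blocks and basis elements yields
$$\|\mathsf{TP}_0\|_{HS}^2=\frac{2r}nd'+t^2\|\Sigma\mathsf P_0\|_{HS}^2+o_P(s^2d_*).$$

**Step 4: averaging over $\hat V$.** Let $\mathsf X$ be the positive semidefinite operator on $\mathbb K$ with $\langle Z,\mathsf XZ\rangle=N\sum_j\|Z_jJ_j\|_F^2$. By (6), $\mathsf B(I+\mathsf X)^{-1/2}$ is an isometry from $\mathbb K$ onto $\mathsf B(\mathbb K)$. Moreover, $\Sigma(\mathsf B(Z))_i=-NZ_iJ_i$. Using $x/(1+x)\le(1+x)/4$ for $x\ge0$, we obtain
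$$\|\Sigma\mathsf P_0\|_{HS}^2=N\operatorname{tr}\big(\mathsf X(I+\mathsf X)^{-1}\big)\le\frac N4(d'+\operatorname{tr}\mathsf X).$$

Replace $\hat V$ by $\hat VO$, where $O$ is an independent Haar matrix in $O(m)$. This preserves the law of $\hat V$. It turns an orthonormal basis $(Z^\nu)$ of $\mathbb K$ into $(Z^\nu O)$, so the trace becomes $N\sum_{\nu,j}\|Z^\nu_jOJ_j\|_F^2$.

For a fixed row $x^\top$, the variable $N\|x^\top OJ_j\|^2$ has mean $\|x\|^2$ and standard deviation at most $\sqrt{2/r}\,\|x\|^2$. Summing over rows gives $\operatorname{tr}\mathsf X=d'+o_P(d_*)$. Hence $\|\Sigma\mathsf P_0\|_{HS}^2\le Nd/2+o_P(d_*)$.

**Step 5: conclusion.** Since $t^2N/2=2r/n$, Steps 3 and 4 give
$$\|\mathsf{TP}\|_{HS}^2\le\frac{4rd}{n}+o_P(s^2d_*).$$
By (8), the right end of (7) is at most
$$\frac{2rd}{tn^2}+o_P(r^2/n)=\Big(\frac d{d_*}+o_P(1)\Big)\frac{2N(N-1)r^2}n.$$
By (5), the left end is $(1+o_P(1))\,2N(N-1)r^2/n$. As $d\le(1-\varepsilon)d_*$, inequality (7) fails w.h.p. ∎

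## C Proof of Theorem 2

### C.1 Parameters and coordinates

Set
$$\lambda=\min\Big\{\frac d{d_*},\,2+\frac{\log n}r\Big\},\qquad b=\lceil m\sqrt s\,\rceil,\qquad L=\Big\lfloor\frac{\lambda d_*}{Nb^2}\Big\rfloor.\tag{9}$$
Under either hypothesis, $\liminf\lambda>1$ and $\lambda r\to\infty$. Each component uses $k=Lb^2$ swaps, located in $h=Lb$ rows. Since $b\le m$ and $m=ns^2$,
$$k\sim\frac{2(N-1)\lambda r^2}s,\qquad\frac nk\asymp\frac1{\lambda ms},\qquad\frac{m^2}k\to0,\qquad\frac mh\to0,\qquad\frac{m^3}{kb}=O(\sqrt s).\tag{10}$$
Also $h=O(\lambda n\sqrt s)=o(n)$, because for large $n$ either $\lambda\le3$ or $r\le\log n$. So the design exists, and it uses $Nk\le d$ swaps.

We may take $\Phi$ to be the identity. Let $Q$ be an orthogonal matrix whose $q$th column is $(e_{2q-1}-e_{2q})/\sqrt2$ for $q\le n/2$. The change of variables $A\mapsto AQ$ preserves nuclear norms and the model (2). It turns the swap indexed by $(p,q)$ into a sign change of entry $(p,q)$. In these coordinates,
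$$R_i=R_i^\star=\mathrm{Id}-2P_{\Omega_i},\tag{11}$$
where $P_{\Omega_i}$ keeps the entries in $\Omega_i$ and zeroes the others. Put $\Omega=\bigcup_i\Omega_i$. A matrix supported on $\Omega$ is block diagonal, so its norm is the largest norm of a block.

For an $n\times m$ matrix, the subscript $\beta$ selects the rows in $I_\beta$. Let $\kappa$ be the largest of all $\|\hat U_\beta\|^2$ and $\|\hat V_\beta\|^2$. By (F1) and a union bound,
$$\kappa\le(1+o_P(1))\frac{(\sqrt m+\sqrt b+2\sqrt{\log n})^2}n=o_P(s).\tag{12}$$

### C.2 Interpolation on the blocks

In this subsection $i$ is fixed, and $\beta$ runs over its $L$ blocks. On matrices supported on $\Omega_i$, define $\mathsf A(D)=\hat U^\top D\hat V$.

**Lemma 2.** *W.h.p. $\mathsf{AA}^\star$ is invertible, and $\sigma:=\|(\mathsf{AA}^\star)^{-1}\|\le(1+o_P(1))\,n^2/k$.*

*Proof.* We have $\|\mathsf A^\star(E)\|_F^2=n^{-2}\sum_\beta\|\Gamma_\beta\Theta E\Theta'\Gamma_\beta'^\top\|_F^2$. Put $H_\beta=\Gamma_\beta^\top\Gamma_\beta-bI$, and define $H'_\beta$ likewise. By (4), it suffices to show that
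$$\sum_\beta(bI+H_\beta)\otimes(bI+H'_\beta)-kI\tag{13}$$
has norm $o_P(k)$. By (F1), the $L^{2m}$ norms of $\|H_\beta\|$ and $\|\sum_\beta H_\beta\|$ are at most $Cm$ and $C\sqrt{hm}$, respectively.

For a word $w$ of $2m$ block indices, let $a_w=\mathbb E\operatorname{tr}(H_{w_1}\cdots H_{w_{2m}})$. Wick's formula gives $a_w\ge0$, since centering only removes the pairings within a single factor. Hölder's inequality gives $a_w\le m(Cm)^{2m}$. Finally,
$$\sum_wa_w=\mathbb E\operatorname{tr}\Big(\sum_\beta H_\beta\Big)^{2m}\le m(C\sqrt{hm})^{2m}.$$
By independence of $\Gamma$ and $\Gamma'$,
$$\mathbb E\operatorname{tr}\Big(\sum_\beta H_\beta\otimes H'_\beta\Big)^{2m}=\sum_wa_w^2\le m^2\big(C^2m\sqrt{hm}\big)^{2m}.$$
Thus (13) has norm $O_P((b+m)\sqrt{hm})=k\cdot O_P(\sqrt{m^3/(kb)})$, which is $o_P(k)$ by (10). ∎

Write $\mathsf A^+=\mathsf A^\star(\mathsf{AA}^\star)^{-1}$. For every $E$,
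$$\|\mathsf A^+(E)\|_F\le\sqrt\sigma\|E\|_F,\qquad\text{and each block of }\mathsf A^+(E)\text{ has Frobenius norm at most }\sigma\kappa\|E\|_F.\tag{14}$$

**Lemma 3.** *Let $M$ be an $m\times m$ matrix depending only on $S_U,S_V$, with $\|M\|=O_P(s)$. W.h.p. there is a matrix $D$ supported on $\Omega_i$ such that*
$$\hat U^\top D\hat V=M,\qquad\|D\|=o_P(1),\qquad\|D\hat V\|,\ \|D^\top\hat U\|\le\sqrt{n/k}\,\|M\|_F+o_P(\sqrt s).$$

*Proof.* By (10), $\sqrt{n/k}\,\|M\|_F=O_P(\sqrt s)$. We split the sequence of $n$ into two cases. Both constructions are symmetric under transposition, so it suffices to bound $\|D\hat V\|$ and $\|D\|$.

**Case 1: $m\ge\log^2n$.** Here $b+\log n=o(m)$, so $\kappa\le(1+o_P(1))m/n$.

Let $O_1,O_2$ be independent Haar matrices in $SO(m)$, independent of everything else. The triple $(\hat UO_1,\hat VO_2,M)$ has the same law as $(\hat U,\hat V,M)$. We may therefore replace the target $M$ by $E=O_1MO_2^\top$, and we take $D=\mathsf A^+(E)$.

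For a unit vector $x\in\mathbb R^m$, define $\mathsf L_x(F)=\mathsf A^+(F)\hat Vx$. We bound two norms of this map, uniformly in $x$.

First, the part of $\mathsf A^\star(F)\hat Vx$ indexed by $I_\beta$ is $\hat U_\beta F\hat V_\beta^\top\hat V_\beta x$. Therefore
$$\|\mathsf L_x\|_{HS}^2\le\sigma^2\sum_\beta\|\hat U_\beta\|_F^2\|\hat V_\beta^\top\hat V_\beta x\|^2\le\sigma^2b\kappa^2\sum_\beta\|\hat V_\beta x\|^2\le(1+o_P(1))\frac{nm^2}k.\tag{15}$$
The last step uses $\|\sum_\beta\hat V_\beta^\top\hat V_\beta\|\le(1+o_P(1))h/n$, which follows from (F1) and $m=o(h)$.

Second, choose integers $\ell\to\infty$ with $\ell(b+\log n)=o(m)$. By (F1) and a union bound, w.h.p. every submatrix of $\hat V$ formed from at most $\ell$ blocks has squared norm at most $2m/n$. Then, for every unit $x$, the $\ell$ largest numbers $\|\hat V_\beta x\|^2$ sum to at most $2m/n$, and each remaining one is at most $2m/(n\ell)$. By (14) and (10),
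$$\|\mathsf L_x\|^2\le\frac{2m}n\Big(\sigma^2\kappa^2+\frac\sigma\ell\Big)=\frac{nm}k\,O_P\Big(\frac{m^2}k+\frac1\ell\Big)=o_P(1/s).\tag{16}$$

Now condition on everything except $O_1,O_2$. The entries of $E$ are centered and uncorrelated, with variance $\|M\|_F^2/m^2$. By (15), the mean of $\|D\hat Vx\|$ is at most $(1+o_P(1))\sqrt{n/k}\,\|M\|_F$. By (16), its Lipschitz constant in $(O_1,O_2)$ is at most $\sqrt2\|\mathsf L_x\|\|M\|=o_P(\sqrt s)$.

Apply (F2) on an $\eta$-net of the unit sphere with at most $(3/\eta)^m$ points. For each fixed $\eta\in(0,1)$, this gives
$$(1-\eta)\|D\hat V\|\le\sqrt{n/k}\,\|M\|_F+o_P(\sqrt s).$$
Letting $\eta\to0$ slowly proves the required bound.

Finally, let $D_\beta$ be a block of $D$, and let $y,z\in\mathbb R^b$ be unit vectors. The variable $y^\top D_\beta z$ is centered. By (14), its Lipschitz constant is at most $\sqrt2\sigma\kappa\|M\|=O_P(1)$. Apply (F2) with a union bound over the blocks and over $1/4$-nets of size $9^b$ for $y$ and $z$. We obtain $\|D\|=O_P(\sqrt{(b+\log n)/m})=o_P(1)$.

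**Case 2: $m<\log^2n$.** For large $n$ we have $b=1$ and $k\ge\sqrt n$. Here we truncate the entries of $D$ to avoid a logarithmic loss. Condition on $M$ and put $\rho=\|M\|$, which we may assume is positive.

Let $\gamma,\gamma'$ be independent standard Gaussian vectors in $\mathbb R^m$, and define
$$g=\gamma^\top M\gamma',\qquad g_>=g\,\mathbf 1\{|g|>m^{3/4}\rho\},\qquad F=\mathbb E[g_>\gamma\gamma'^\top].$$
Since $\mathbb Eg^8\le C\|M\|_F^8\le Cm^4\rho^8$, we have $\|g_>\|_{L^2}\le Cm^{-1/4}\rho$ and $\|g_>\|_{L^4}\le Cm^{1/4}\rho$. Bessel's inequality gives $\|F\|_F\le Cm^{-1/4}\rho$.

Let $\chi(\gamma)=\mathbf 1\{\|\gamma\|^2\le12m\}$ and $\alpha=\mathbb E[\gamma_1^2\chi(\gamma)]$. The Cauchy–Schwarz and Markov inequalities give $\alpha\ge1/2$. Define
$$\psi(\gamma,\gamma')=g-g_>+\alpha^{-2}\chi(\gamma)\chi(\gamma')\,\gamma^\top F\gamma'.$$
Then
$$\mathbb E[\psi\gamma\gamma'^\top]=M,\qquad|\psi|\le Cm^{3/4}\rho,\qquad\|\psi-g\|_{L^4}\le Cm^{1/4}\rho.$$
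For unit $x$ we have $\mathbb E[g^2\langle\gamma',x\rangle^2]=\|M\|_F^2+2\|Mx\|^2$. The triangle and Hölder inequalities now give
$$\|\mathbb E[\psi^2\gamma'\gamma'^\top]\|^{1/2}\le\|M\|_F+Cm^{1/4}\rho.$$

Let $\gamma_\beta,\gamma'_\beta$ be the rows of $\Gamma,\Gamma'$ in block $\beta$. Let $D^0$ be supported on $\Omega_i$, with diagonal entries $(n/k)\psi_\beta$, where $\psi_\beta=\psi(\gamma_\beta,\gamma'_\beta)$. Consider the averages
$$\frac1k\sum_\beta\psi_\beta\gamma_\beta\gamma_\beta'^\top\qquad\text{and}\qquad\frac1k\sum_\beta\psi_\beta^2\gamma'_\beta\gamma_\beta'^\top.$$
By Chebyshev's inequality, their Frobenius distances from their means are $O_P(\rho n^{-1/5})$ and $O_P(\rho^2n^{-1/5})$, respectively. Together with (4), (10) and $\lambda m\to\infty$, this yields
$$\|M-\mathsf A(D^0)\|_F=O_P(sn^{-1/5}),\qquad\|D^0\|=O_P(\lambda^{-1}m^{-1/4})=o_P(1),$$
$$\|D^0\hat V\|\le\|\Theta'\|\sqrt{n/k}\,\big(\|M\|_F+O_P(m^{1/4}s)\big)=\sqrt{n/k}\,\|M\|_F+o_P(\sqrt s).$$

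Put $D^1=\mathsf A^+(M-\mathsf A(D^0))$. This matrix is diagonal, and $\sigma\kappa=O_P(s^{-1}\log^2n)$. By (14), $\|D^1\|=o_P(1)$ and $\|D^1\hat V\|\le\sqrt\kappa\|D^1\|_F=o_P(\sqrt s)$. So $D=D^0+D^1$ has the required properties. ∎

### C.3 Construction of the certificate

Let $\Pi_i=J_iJ_i^\top$, and choose the targets
$$M^i=\tfrac12(\Pi_iG-G\Pi_i)+s\big(\Pi_i-\tfrac1NI\big).$$
Their blocks satisfy
$$M^j_{lj}=-\tfrac12G_{lj}+s\big(1-\tfrac1N\big)\delta_{lj}I,\qquad M^l_{lj}-M^j_{lj}=G_{lj}.\tag{17}$$
We have $\|M^i\|=O_P(s)$. By (5),
$$\|M^i\|_F^2=\tfrac12\|J_i^\top G\|_F^2+s^2r\big(1-\tfrac1N\big)=\frac{2(N-1)r^2}n\big(1+O_P(r^{-1/2})\big).$$
Apply Lemma 3 to $S_U^{-1}M^iS_V^{-1}$, and use (4), (10) and $\lambda\sqrt r\to\infty$. We obtain matrices $D_i$ supported on $\Omega_i$ with
$$U^\top D_iV=M^i,\qquad\|D_i\|=o_P(1),\qquad\|D_iV\|^2,\ \|D_i^\top U\|^2\le s\big(\lambda^{-1}+o_P(1)\big).\tag{18}$$
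Define
$$Y^0=UV^\top+W,\qquad W=-\frac1s\sum_jD_jVU^\top D_j.$$

**Lemma 4.** *W.h.p. there is a matrix $Y$ with $\|Y-Y^0\|=o_P(1)$ such that, for all $j$,*
$$YV_j=U_j-D_jV_j,\qquad Y^\top U_j=V_j-D_j^\top U_j,\qquad P_\Omega Y=-\tfrac12\sum_lD_l.\tag{19}$$

*Proof.* The residuals of $Y^0$ in the first two equations are
$$E_1=U-[D_jV_j]_j-Y^0V,\qquad E_2=V-[D_j^\top U_j]_j-Y^{0\top}U.$$
The matrix $WV=-s^{-1}\sum_jD_jVM^j$ has norm $O_P(\sqrt s)$, and the same bound holds for $W^\top U$. Hence $\|E_1\|,\|E_2\|=o_P(1)$.

The second identity in (17) says exactly that $U^\top E_1=E_2^\top V$. Using Moore–Penrose inverses, set
$$Y^1=Y^0+E_1V^++(U^+)^\top E_2^\top(I-VV^+).$$
Then $Y^1$ satisfies the first two equations of (19), and $\|Y^1-Y^0\|=o_P(1)$.

The diagonal blocks of $UV^\top$ have norm at most $\|S_U\|\|S_V\|\kappa$. Those of $W$ have norm at most $s^{-1}\max_j\|D_j\|^2$ times this quantity. By (12) and (18), the residual $E_3=-\frac12\sum_lD_l-P_\Omega Y^1$ therefore has norm $o_P(1)$.

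For $K$ supported on $\Omega$, put $K^\perp=(I-\hat U\hat U^\top)K(I-\hat V\hat V^\top)$. Since
$$K-K^\perp=\hat U\hat U^\top K+(I-\hat U\hat U^\top)K\hat V\hat V^\top,$$
we have $\|K-P_\Omega K^\perp\|\le2\sqrt\kappa\|K\|$. So w.h.p. the equation $P_\Omega K^\perp=E_3$ has a solution with $\|K\|\le2\|E_3\|$. Take $Y=Y^1+K^\perp$. The first two equations are preserved because $K^\perp V=0$ and $U^\top K^\perp=0$. ∎

By (11) and (19), $Y_i:=R_i^\star(Y)=Y+D_i$. These matrices satisfy both equalities in (3).

### C.4 The norm bound

Fix $i$, and consider the quadratic form
$$f(y,x)=\|y\|^2+\|x\|^2-2y^\top Y_ix.$$
We show that w.h.p. $f\ge0$, with equality only at pairs $(U_iz,V_iz)$, $z\in\mathbb R^r$. All $o_P(1)$ terms below are uniform in $(y,x)$.

By orthogonal projection in $\mathbb R^{2n}$, write
$$(y,x)=(Uc,Vc)+(y',x'),\qquad U^\top y'+V^\top x'=0.$$
Put $\xi_j=V^\top D_j^\top y'$, $\zeta_j=U^\top D_jx'$ and $w_j=\xi_j+\zeta_j$; these are vectors in $\mathbb R^m$. By (19),
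$$Y_iVc=Uc+\sum_j(D_i-D_j)V_jc_j,\qquad Y_i^\top Uc=Vc+\sum_j(D_i-D_j)^\top U_jc_j.$$

The expansion of $f(y,x)$ has three parts. For the first, use (17) and the antisymmetry of $\Pi_iG-G\Pi_i$ to get the exact identity
$$f(Uc,Vc)=c^\top Gc-2\sum_{l,j}c_l^\top(M^i_{lj}-M^j_{lj})c_j=2s\sum_{j\ne i}\|c_j\|^2.\tag{20}$$
The second part is the cross term, which equals $-2\sum_{j\ne i}\langle c_j,J_j^\top(w_i-w_j)\rangle$. Minimizing over $c$ shows that the first two parts together are at least
$$-\frac1{2s}\sum_{j\ne i}\|J_j^\top(w_i-w_j)\|^2\ge-\frac1s\sum_j\|\xi_j+\zeta_j\|^2.\tag{21}$$

For the third part, note that $-y'^\top UV^\top x'=\|U^\top y'\|^2\ge0$ and $\|Y_i-Y^0\|=o_P(1)$. The definition of $W$ gives
$$f(y',x')\ge(1-o_P(1))\big(\|y'\|^2+\|x'\|^2\big)+\frac2s\sum_j\langle\xi_j,\zeta_j\rangle.\tag{22}$$

When (21) and (22) are added, the inner products $\langle\xi_j,\zeta_j\rangle$ cancel. The matrices $D_j$ occupy disjoint rows and disjoint columns, so (18) gives
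$$\sum_j\big(\|\xi_j\|^2+\|\zeta_j\|^2\big)\le s\big(\lambda^{-1}+o_P(1)\big)\big(\|y'\|^2+\|x'\|^2\big).$$
Consequently,
$$f(y,x)\ge\big(1-\lambda^{-1}-o_P(1)\big)\big(\|y'\|^2+\|x'\|^2\big).$$
The coefficient is positive w.h.p. because $\liminf\lambda>1$. Thus $f\ge0$, which means $\|Y_i\|\le1$. If $f(y,x)=0$, then $y'=x'=0$, and (20) forces $c_j=0$ for all $j\ne i$.

### C.5 Uniqueness

By (F3), the true components minimize (1). Any minimizer $(A_i)_i$ satisfies
$$\sum_i\|A_i\|_*=\langle Y,\mathcal X\rangle=\sum_i\langle Y_i,A_i\rangle.$$
So every pair $(y,x)$ of singular vectors of $A_i$ with positive singular value has $y^\top Y_ix=1$. By Section C.4, $A_i-A_i^*=U_iK_iV_i^\top$ for some $r\times r$ matrix $K_i$. Feasibility and (11) then give
$$U\operatorname{diag}(K_1,\dots,K_N)V^\top=2\sum_iP_{\Omega_i}(U_iK_iV_i^\top).$$
By (4), the left side has norm at least $(1-o_P(1))\max_i\|K_i\|$. By (12), the right side has norm at most $o_P(1)\max_i\|K_i\|$. Hence w.h.p. every $K_i$ is zero. This proves Theorem 2. ∎

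## D Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* No swap touches row $n$. If $v$ is a column of $V_i$, then $e_nv^\top$ lies in $\mathbb T_i$, has norm one, and is fixed by every $\pi_j$. So $\mu_i\ge1$.

For $j\ne i$, (11) gives $R_j^\star R_i(A_i^*)-A_i^*=-2(P_{\Omega_i}+P_{\Omega_j})A_i^*$. This matrix has norm at most $2\kappa\|S_U\|\|S_V\|\|A_i^*\|$, and (12) applies. ∎

*Proof of Proposition 1.* Work in the coordinates (11), with $\Omega_i=I_i\times I_i$ and $|I_i|=m$. The observation is
$$X=A-2\sum_iP_{\Omega_i}A_i^*,\qquad A=\sum_iA_i^*=U\operatorname{diag}(\Lambda_1,\dots,\Lambda_N)V^\top.$$
Choose a set $I_0$ of $m$ indices disjoint from all the $I_i$. Put $F=X[:,I_0]$ and $F'=X[I_0,:]$. These agree with the corresponding columns and rows of $A$.

Almost surely, every $m\times m$ submatrix of $U$ or $V$ is invertible. The classical skeleton formula then gives $A=F\,X[I_0,I_0]^{-1}F'$. This determines $A_i^*[I_i,I_i]=\frac12(A-X)[I_i,I_i]$. Since the column and row spaces of $A_i^*$ lie in those of $F$ and $F'$, respectively,
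$$A_i^*=\tfrac12\,F\,F[I_i,:]^{-1}\,(A-X)[I_i,I_i]\,F'[:,I_i]^{-1}F'.\qquad∎$$
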